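# Incremental Learning of Containment Decision Lists: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short and complete proof of Jantke's theorem that containment decision lists are not learnable in the limit in a case-based manner. These lists accept every finite language and the set of all non-empty words, so a classical forgetting argument applies. No property of case bases or similarity measures is needed. Separately, we examine the claim that looking back at earlier cases does not help. Apart from a technicality about the empty word, it fails for general similarity measures, but it holds for measures given by weights.

## 1 Introduction

The main result of [Jan93], Theorem 5 there, says that no incremental case-based learner identifies all containment decision lists. Its proof is sketched by means of the lists

$$[(ba^{k_1}b,1),(ab^{k_1}a,0),\dots,(ba^{k_n}b,1),(ab^{k_n}a,0)].$$

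A converging learner must eventually decline to store some case $(ba^mb,1)$, and the sketch concludes that it cannot learn a longer list containing this case. To complete such an argument, one must analyse the languages of these lists and show that no admissible similarity measure compensates for the missing case. As Section 3 shows, some measure does compensate.

Our proof avoids this question. It treats a hypothesis as an unanalysed state, and its only construction is a list of words sorted by length. It needs no auxiliary result, works over every non-empty alphabet, and also covers non-computable learners.

The forgetting argument is classical. Osherson, Stob and Weinstein [OSW86] observed that the finite sets together with $\mathbb N$ cannot be learned iteratively from positive and negative examples. See [KKS20, Section 3] for this attribution and for a proof of the same pattern, which uses two locking sequences in the sense of [BB75]. We replace the locking sequence lemma by the standard device of repeating every example infinitely often (cf. the fat texts of [OSW86]). Our contribution is the observation that this argument already yields Jantke's theorem, together with the results of Section 3. Related models of case-based language learning are studied in [SJL94] and [GJLS97].

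## 2 Incremental Learning of Containment Decision Lists

### 2.1 Syntax and Semantics

Fix a finite, non-empty alphabet $\mathbf A$, and write $v\preceq z$ if $v$ is a substring of $z$. The following notions are those of [Jan93].

**Definition 1**

A *containment decision list* $\mathbf X$ is a finite sequence of nodes $(v,d)\in\mathbf A^*\times\{0,1\}$. It gives a word $z$ the label $d$ of the first node $(v,d)$ with $v\preceq z$. If no such node exists, $z$ gets the opposite of the last node's label. The empty list labels every word $0$. The language $\mathbf L(\mathbf X)$ consists of the words labelled $1$, and $\mathcal{DL}$ is the class of all such lists.

**Definition 2**

A *case base* is a finite set $\mathbf{CB}\subseteq\mathbf A^+\times\{0,1\}$. The class $\Sigma$ of *similarity measures* consists of the computable maps $\sigma$ from pairs of words to $[0,1]$ with $\sigma(v,z)>0\iff v\preceq z$. A word $z$ belongs to $\mathbf L(\mathbf{CB},\sigma)$ **if and only if** some $(v,1)\in\mathbf{CB}$ satisfies

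$$\sigma(v,z)>0\quad\text{and}\quad\sigma(v,z)>\sigma(u,z)\ \text{ for all }(u,0)\in\mathbf{CB}.\tag{1}$$

### 2.2 Case-Based Learning

The *cases of* a language $L$ are the pairs $(w,d)$ with $w\in\mathbf A^+$, where $d=1$ for $w\in L$ and $d=0$ otherwise. A *presentation* of $L$ is any infinite sequence containing exactly these cases, with repetitions allowed.

**Definition 3**

A class $\mathcal C\subseteq\mathcal{DL}$ is *learnable in the limit in a case-based manner* **if and only if** there are computable procedures $\mathbf M_1,\mathbf M_2$ and an initial measure $\sigma_0$ such that, for every $\mathbf X\in\mathcal C$ and every presentation $c_1,c_2,\dots$ of $\mathbf L(\mathbf X)$, the following hold with $\mathbf{CB}_0=\emptyset$:

$$\mathbf{CB}_{n+1}=\mathbf M_1(\mathbf{CB}_n,c_{n+1}),\qquad\mathbf{CB}_n\subseteq\mathbf{CB}_{n+1}\subseteq\mathbf{CB}_n\cup\{c_{n+1}\},\tag{2}$$

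$$\sigma_{n+1}=\mathbf M_2(\sigma_n,c_{n+1})\in\Sigma,\tag{3}$$

$$(\mathbf{CB}_n,\sigma_n)\text{ equals a fixed pair }(\mathbf{CB}^*,\sigma^*)\text{ for all large }n,\tag{4}$$

$$\mathbf L(\mathbf{CB}^*,\sigma^*)=\mathbf L(\mathbf X)\cap\mathbf A^+.\tag{5}$$

We call $(\mathbf{CB}_n,\sigma_n)$ the *hypothesis*.

In [Jan93], condition (5) is stated without the intersection. Read literally, it then fails for a trivial reason: $[(a,0)]$ accepts the empty word $\varepsilon$, and no case base does. Our (5) asks less of the learner, so the theorem below implies the original one without using this accident. If presentations are to include $\varepsilon$, begin each presentation in its proof with $(\varepsilon,0)$.

**Theorem 1** ([Jan93, Theorem 5])

No learner identifies $\mathcal{DL}$ in the limit in a case-based manner.

*Proof:* The list of all letters, each labelled $1$, accepts $\mathbf A^+$. Every finite $F\subseteq\mathbf A^+$ is accepted by a list, too. Take $n\ge1$ larger than all word lengths in $F$, and list all non-empty words of length at most $n$, longest first, labelled by membership in $F$. Each of these words is decided at its own node, and each longer word at a node of length $n$, whose label is $0$. An extra last node $(a,1)$, with $a\in\mathbf A$, makes the list reject $\varepsilon$.

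Suppose a learner for $\mathcal{DL}$ exists. By (2) and (3), its next hypothesis depends only on its current hypothesis and the current case.

*First*, present $\mathbf A^+$ so that every case occurs infinitely often. After some initial segment $\alpha$, the hypothesis keeps one value $s$. Every positive case occurs again after $\alpha$, so **no positive case changes $s$**.

*Second*, let $F$ be the finite set of words in $\alpha$. Continue $\alpha$ with the cases of $F$, each infinitely often. This is a presentation of $F$, so after some initial segment $\alpha\beta$ the hypothesis keeps one value $t$, which defines $F$. As before, **no case of $F$ changes $t$**.

*Third*, choose $w\in\mathbf A^+$ not occurring in $\alpha\beta$. Then

$$\alpha,\quad(w,1),\quad\beta,\quad\text{all cases of }F\text{ except }(w,0)$$

is a presentation of $F\cup\{w\}$. The learner reaches $s$ on $\alpha$, stays there on $(w,1)$, reaches $t$ on $\beta$, and stays there forever. But $t$ defines $F$, and $w\notin F$. This contradicts (5). ∎

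## 3 Learning with Look-Back

The proof of Theorem 1 is independent of this section. Here we examine a remark at the end of the sketch in [Jan93], which goes beyond Definition 3 in asserting that access to the history would not help.

Say that $\mathbf M_1$ or $\mathbf M_2$ *looks back* if it receives $c_1,\dots,c_n$ as a further argument. All other requirements, including the inclusions in (2), remain in force. Under the literal reading of (5), the remark is trivially true because of $\varepsilon$. On non-empty words, it depends on the measures admitted.

### 3.1 Arbitrary Similarity Measures

**Theorem 2**

If $\mathbf M_2$ may look back, then $\mathcal{DL}$ is learnable in the limit in a case-based manner.

*Proof:* Let $\mathbf M_1$ store $(w,d)$ unless it already holds some $(v,d)$ with $v\preceq w$. Let $\ell\ge1$ bound the word lengths in the target list $\mathbf X$. Every $z\in\mathbf A^+$ has a non-empty substring of length at most $\ell$ to which $\mathbf X$ gives the same label. Indeed, take the word of the node deciding $z$, or any letter of $z$ if that word is empty or no node applies.

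Hence, once all non-empty words of length at most $\ell$ have been presented, every $z\in\mathbf A^+$ has a stored substring with its own label. From then on the case base is constant.

Let $\mathbf M_2$ use identification by enumeration [Gol67]. In a fixed effective enumeration of $\mathcal{DL}$, it finds the first list $\mathbf Y$ consistent with all cases seen, and outputs

$$\sigma_{\mathbf Y}(v,z)=\begin{cases}1&\text{if }v\preceq z\text{ and }\mathbf Y\text{ labels }v,z\text{ alike},\\ 1/2&\text{if }v\preceq z\text{ and }\mathbf Y\text{ labels }v,z\text{ differently},\\ 0&\text{otherwise.}\end{cases}$$

This measure belongs to $\Sigma$, and $\mathbf Y$ stabilizes at the first list that agrees with $\mathbf X$ on $\mathbf A^+$. In the limit, for each $z\in\mathbf A^+$, some stored case with the label of $z$ has similarity $1$ to $z$. All stored cases with the other label have similarity at most $1/2$. This gives (5). ∎

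The lists displayed in Section 1 all accept the word $a$. After seeing $(a,1)$, this learner discards every case $(ba^mb,1)$, and it still succeeds. So the absence of such a case from the case base cannot by itself prove Theorem 1.

### 3.2 Weighted Similarity Measures

Call $\sigma\in\Sigma$ *weighted* if $\sigma(v,z)=\sigma(v,v)$ whenever $v\preceq z$. Such measures express priorities among the nodes of a list (cf. [JD97]). For them, Jantke's idea of an indispensable case works, and finite languages again suffice.

**Theorem 3**

No learner using only weighted measures identifies $\mathcal{DL}$ in the limit in a case-based manner, even if both of its procedures look back.

*Proof:* Suppose such a learner exists. Enumerate $\mathbf A^+$ without repetitions as $w_1,w_2,\dots$, alternately taking a shortest unused word and a word at least two letters longer than all its predecessors. Let $w_n$ be of the second kind, and put $F=\{w_1,\dots,w_n\}$. Present $(w_1,1),\dots,(w_n,1)$, followed by all negative cases of $F$.

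The final hypothesis accepts $z=w_n$ through some stored case $(v,1)$ satisfying (1). As the measure is weighted, the same case satisfies (1) for every $z$ with $v\preceq z\preceq w_n$. If $v\ne w_n$, one such $z$ has length $|w_n|-1$, but $F$ has no word of that length. Thus $(w_n,1)$ is stored, necessarily at step $n$, its only occurrence.

The learner's first $n$ steps are the same on the presentation $(w_1,1),(w_2,1),\dots$ of $\mathbf A^+$. On that presentation it therefore stores infinitely many cases, contradicting (4). ∎

## 4 Conclusions

Jantke's theorem follows from two facts: containment decision lists accept $\mathbf A^+$ and all its finite subsets, and an incremental learner forgets any case that leaves its hypothesis unchanged.

In the terminology of [Jan93], the obstacle for the full class $\Sigma$ is thus **informational**, since look-back removes it. For weighted measures there is also an **operational** obstacle, which persists when the whole history is available.
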